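# Planning by compression: faster certification in dwell-time constrained switched systems that forget their past

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal and worst-case switching in nonlinear discrete-time systems with bounded stage costs, discount factor $\gamma$ and minimum dwell time $\delta$. Buşoniu, Daafouz, Bragagnolo and Morărescu proved that $n$ node expansions certify the value up to a gap $O(n^{-\delta\log(1/\gamma)/\log K})$, where $K>1$ measures the growth of the near-optimal tree. We raise this exponent for systems that forget their past. Forgetting is described by a submultiplicative weight on mode sequences, such as the Lipschitz constant of the composed modes. The gain is an explicit function of the pressure of this weight. It is positive for every $K>1$ under uniform exponential forgetting, and it can be positive when some modes expand. Our planner merges sequences by a universal compression rule and needs neither $K$ nor the weight to find its sequence. The weight is used only afterwards, to compute the certificate. For weights given by mode-dependent rates and a jump factor, and with no restriction on the state space, we prove that the exponent is minimax optimal for every possible $K>1$, even among randomized planners.

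*Key words:* Switched systems; dwell time; planning; universal coding; lower bounds.

## 1 Introduction

When the modes of a switched system are available only through a simulator, the best or worst switching sequence can be sought by tree search. Optimistic planning [10] does this and returns lower and upper bounds on the discounted value. Buşoniu et al. [4] adapted it to a minimum dwell time. Their algorithm, OPδ, reduces the gap between the bounds to $O(n^{-\delta\log(1/\gamma)/\log K})$ after $n$ expansions. This exponent reflects only the discount and the number of near-optimal sequences, and it vanishes as $\gamma\to1$. Yet dwell times are often imposed to make the dynamics stable, and the rate has no term for this stability.

Later work added an opponent [2] or a continuous input [11]. Scale-free planning [1] attains the exponent of optimistic planning up to logarithms, and also adapts to rewards that decay geometrically in time. Graph search [13] saves work when different sequences reach the same state. OPmin [9] exploits stabilizability and detectability, and path-complete methods [14] compute upper bounds for linear modes by semidefinite programming.

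This paper exploits a different property: two trajectories that have recently used the same modes receive similar rewards. We make three contributions.

First, we give a planner, CPδ, with the same inputs as OPδ and polylogarithmic overhead per expansion. For bounded costs and $K>1$, its gap is $O(n^{-a'})$ for every $a'$ below an exponent $a$ determined by $K$ and the forgetting weight (Theorem 10). This $a$ is never smaller than the exponent of [4]. If the past is forgotten at a uniform rate $r<1$, then

$$
a=\frac{\delta\log(1/\gamma)}{\log K}+\frac{\log(1/r)}{\log\lambda},\qquad \lambda^\delta-\lambda^{\delta-1}=M-1,
$$

where $M$ is the number of modes. The added term depends neither on $\gamma$ nor on the state dimension.

Second, the search does not need to know how the system forgets. One run attains the rate of every valid weight. For weights built from mode-dependent rates and a jump factor, we determine exactly when the worst-case exponent improves, and uniform contraction is not required.

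Third, for these same weights we prove a matching lower bound (Theorem 15). As a special case, the exponent of [4] cannot be raised over the class of all systems with a given $K$, so some additional property is necessary.

Several ingredients are borrowed. Recent modes serve as symbolic states for incrementally stable switched systems in [12], and with variable lengths in [7], where the aim is safety synthesis. These are the closest works on merging. Keeping one survivor per symbolic state is Viterbi's rule [19], and letting it carry its own simulated state is per-survivor processing [15]. Keeping the best nodes at each depth, and the rank argument behind it, come from [1]. We also use Tunstall's probability threshold [18] and a mixture of Laplace estimators in the style of twice-universal coding [5,16]. To our knowledge, the use of a universal code to choose merges, the resulting exponent and its optimality are new.

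Section 2 states the problem and Section 3 recalls the result of [4]. Section 4 presents and analyzes the planner, and Section 5 proves the lower bound. Section 6 gives examples and Section 7 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $\boldsymbol\sigma,w,u,z$; $\lvert w\rvert$ | mode sequences (words); length |
| $l,b$; $l^*,b^*,\varepsilon$ | bounds at a node; final bounds and gap |
| $\alpha,h$ | $\log(1/\gamma)$ and $(\log K)/\delta$ |
| $c,L,P$ | weight, forgetting constant, pressure |
| $Q,W,D$ | source, width, horizon |
| $y_+,y_-$ | $\max\{y,0\}$ and $\max\{-y,0\}$ |
| $\tilde O(\cdot)$ | upper bound up to a power of $\log n$ |

## 2 Problem statement

The system is $x_{k+1}=f_{\sigma_k}(x_k)$, with a fixed initial state $x_0$ in an arbitrary set $X$ and modes $\sigma_k\in\{1,\dots,M\}$, $M\ge2$. A sequence costs $\sum_k\gamma^kg(x_k,\sigma_k)$, where $\gamma\in(0,1)$.

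A *run* is a maximal constant stretch of a sequence. A sequence is *admissible* if all its runs, except possibly the first and the last, have length at least $\delta\ge1$. Leaving the first run free is the convention of [4]. Contiguous subwords of admissible words are admissible. Let $\Delta(\boldsymbol\sigma)=\delta$ if $\boldsymbol\sigma$ is constant, and otherwise let it be the length of the last run, capped at $\delta$. The admissible continuations of a nonempty word depend only on its last mode and on $\Delta$.

We address two problems from [4].

PO. **Optimal control:** minimize the cost over admissible sequences.

PW. **Worst-case switches:** maximize the cost over admissible sequences.

**Assumption 1** *The stage cost takes values in $[0,G]$.*

This assumption is in force throughout. Both problems then amount to maximizing discounted rewards in $[0,1]$, with $\rho=1-g/G$ for PO and $\rho=g/G$ for PW. For an admissible $\boldsymbol\sigma$ of length $d$, let $x(\boldsymbol\sigma)$ be the state reached, and put

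$$
l(\boldsymbol\sigma)=\sum_{k<d}\gamma^k\rho(x_k,\sigma_k),\qquad b(\boldsymbol\sigma)=l(\boldsymbol\sigma)+\frac{\gamma^d}{1-\gamma}.
$$

Let $v_\delta(\boldsymbol\sigma)$ be the largest value of an infinite admissible extension of $\boldsymbol\sigma$, and $v^*_\delta$ the overall optimum. These maxima exist by compactness, and $l\le v_\delta\le b$.

**Definition 2** *A weight is a function $c\ge0$ on nonempty admissible words such that $c(uw)\le c(u)c(w)$ whenever $uw$ is admissible. The system forgets with $(c,L)$, where $L>0$, if*

$$
|\rho(x(\boldsymbol\sigma),i)-\rho(x(\boldsymbol\sigma'),i)|\le L\,c(w) \tag{1}
$$

*for every mode $i$ and all admissible $\boldsymbol\sigma,\boldsymbol\sigma'$ of equal length that both end in $w$.*

Every system forgets with $c\equiv1$ and $L=1$, so the setting of [4] is included.

**Example 1** Let $X$ be a metric space in which the admissibly reachable states form a bounded set. If the modes and the reward are Lipschitz in the state, then (1) holds with $c(w)$ the Lipschitz constant of the composition of the modes in $w$. No common equilibrium is needed. □

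**Example 2** In Example 1, suppose there are metrics $d_1,\dots,d_M$, equivalent to the given one up to constant factors, with $d_i(f_i(x),f_i(y))\le r_id_i(x,y)$ and $d_j\le\mu d_i$. Here $r_i>0$ and $\mu\ge1$. These are multiple-Lyapunov conditions as in [8], except that $r_i>1$ is allowed. Changing metric at each switch gives (1) with

$$
c(w)=\mu^{1+\mathrm{sw}(w)}\prod_k r_{w_k}, \tag{2}
$$

where $\mathrm{sw}(w)$ counts the switches in $w$. We call (2) a *standard weight*. □

## 3 Background: optimistic planning with a dwell time

Nodes of the planning tree are admissible words. Expanding a node means simulating its admissible children. OPδ always expands a leaf with the largest $b$. Its analysis uses the near-optimal nodes at depth $d$,

$$
\mathcal T^*_{d,\delta}=\Big\{\boldsymbol\sigma\text{ admissible}:\ |\boldsymbol\sigma|=d,\ v^*_\delta-v_\delta(\boldsymbol\sigma)\le\tfrac{\gamma^d}{1-\gamma}\Big\},
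$$

and constants $C,K$ such that

$$
|\mathcal T^*_{d,\delta}|\le CK^{d/\delta}\quad\text{for all }d\ge0. \tag{3}
$$

Write $\alpha=\log(1/\gamma)$ and $h=(\log K)/\delta$.

**Theorem 3** ([4, Lemma 5 and Theorem 7]) *Under (3), OPδ with $n$ expansions returns an interval containing $v^*_\delta$. Its length is $O(n^{-\alpha/h})$ if $K>1$, and $O(\gamma^{n/C})$ if $K=1$.*

It is shown in [4] that $K=M\delta$ is always valid. The classical count of constrained sequences [17] gives $\Theta(\lambda^d)$ admissible words of length $d$, where $\lambda>1$ solves $\lambda^\delta-\lambda^{\delta-1}=M-1$; see also Lemma 11. So $K=\lambda^\delta$ is always valid. Unless stated otherwise we take $1<K\le\lambda^\delta$, that is, $0<h\le\log\lambda$.

## 4 Solving the optimal-control and worst-case problems

We first describe the search, then derive its certificate, and finally bound the gap.

### 4.1 Merging sequences by compression

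A *source* is a function $Q\ge0$ on all words with $Q(\emptyset)=1$ and $\sum_iQ(wi)=Q(w)$. It sums to one over the words of each length, and $Q(wu)\le Q(w)$. The source is only a bookkeeping device, and the planner is deterministic.

Fix an integer width $W\ge2$ and the horizon $D=\lceil(\log W)^2/\alpha\rceil$. The *context* of a node is its shortest suffix $w$ with $Q(w)<1/W$, or the whole node if no such suffix exists. Its *key* is the pair formed by its context and $\Delta$. Thus a predictable recent history is remembered far back, and an irregular one only briefly.

**Algorithm 1** Compressed planning with a dwell time (CPδ).

1. Set $\mathcal F_0=\{\emptyset\}$.
2. For $d=1,\dots,D$:
   - expand all nodes of $\mathcal F_{d-1}$, and call their children $\mathcal C_d$;
   - put in $\mathcal F_d$ the $W$ nodes of $\mathcal C_d$ with largest $l$, or all of them if there are fewer;
   - for each key occurring in $\mathcal C_d$, also put in $\mathcal F_d$ one node with that key and largest $l$;
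   - record $\beta_d=\max\{b(\boldsymbol\sigma):\boldsymbol\sigma\in\mathcal C_d\setminus\mathcal F_d\}$, with $\max\emptyset=-\infty$.
3. Return a maximizer $\boldsymbol\sigma^*$ of $l$ on $\mathcal F_D$, and $l^*=l(\boldsymbol\sigma^*)$.

**Lemma 4** *CPδ makes at most $\delta MD^2W$ expansions.*

*Proof:* Deleting the first mode of a context at depth $d$ leaves a word $u$ with $|u|<d$ and $Q(u)\ge1/W$. There are at most $W$ such words of each length. Hence there are at most $\delta MdW$ keys, and $|\mathcal F_d|\le(1+\delta Md)W$. Summing over $d<D$ gives the claim. ■

Given a budget $n$, we take the largest $W$ with $\delta MD^2W\le n$. Then $W=\Omega(n/\log^4n)$ and $D=O(\log^2n)$.

### 4.2 Certification bounds

Merging is harmless if the words that are unlikely under $Q$ have small weight.

**Definition 5** *A fit of $c$ to $Q$ is a tuple $(s,p,A,m)$, with $s,A>0$ and $p,m\ge0$, such that every nonempty admissible $w$ satisfies*

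$$
c(w)^s\le A(1+|w|)^m e^{p|w|}Q(w). \tag{4}
$$

Given a fit, define

$$
e_k=\gamma^k\min\Big\{1,\ L\Big(\frac{A(1+k)^me^{pk}}{W}\Big)^{1/s}\Big\}.
$$

When no fit is known, use the trivial choice $e_k=\gamma^k$. In either case, put

$$
R(d)=\frac{\gamma^D}{1-\gamma}+\sum_{k=d}^{D-1}(k-d+1)e_k,\qquad
b^*=\min_{1\le d\le D}\max\{\beta_1,\dots,\beta_{d-1},\,l^*+R(d)\}. \tag{5}
$$

**Lemma 6** *If the system forgets with $(c,L)$, then $l^*\le v_\delta(\boldsymbol\sigma^*)\le v^*_\delta\le b^*$.*

*Proof:* The sequence $\boldsymbol\sigma^*$ is admissible and was simulated exactly, so only the last inequality needs an argument.

Consider two distinct nodes at depth $j$ with the same key. They have the same admissible continuations. Their common context $w$ is a proper suffix, so $Q(w)<1/W$. Apply the same continuation to both nodes. At step $k\ge j$, the two histories end in a common word $wu$ with $|wu|\le k$ and $Q(wu)\le Q(w)<1/W$. By (1) and (4), the discounted rewards at step $k$ differ by at most $e_k$.

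Now fix $d$ and an optimal infinite sequence. Suppose some prefix of length $j<d$ is not retained, and take the first such $j$. This prefix lies in $\mathcal C_j\setminus\mathcal F_j$, so $v^*_\delta\le\beta_j$.

Otherwise the prefix of length $d$ lies in $\mathcal C_d$. Truncate the optimal sequence to length $D$, which loses at most $\gamma^D/(1-\gamma)$. For $j=d,\dots,D$ in turn, replace the length-$j$ prefix of the current word by the node retained for its key. This is possible because the prefix lies in $\mathcal C_j$, its parent having been retained. The replacement preserves admissibility, does not decrease $l$ on the prefix, and loses at most $\sum_{k=j}^{D-1}e_k$ on the rest. The final word is in $\mathcal F_D$. Summing the losses gives $l^*\ge v^*_\delta-R(d)$.

So each maximum in (5) is at least $v^*_\delta$. ■

### 4.3 Convergence rate

The rate depends on how many words have a large weight.

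**Definition 7** *For $s>0$, let $Z_\ell(s)=\sum_wc(w)^s$, summed over the admissible words of length $\ell$. The pressure of $c$ is $P(s)=\lim_\ell\ell^{-1}\log Z_\ell(s)$. The planning exponent is*

$$
a(K,c)=\frac\alpha h+\sup_{s>0}\Phi\big(s,P(s)_+\big),\qquad
\Phi(s,p)=\frac{(1-p/h)_+}{\max\{s,\,p/\alpha\}}. \tag{6}
$$

The limit exists in $[-\infty,\infty)$ by Fekete's lemma, since $Z_{\ell+\ell'}\le Z_\ell Z_{\ell'}$. The first term of $a$ is the exponent of Theorem 3. The second is positive exactly when $P(s)<h$ for some $s>0$.

**Proposition 8** *Under (1) and (3), CPδ with any source and any fit $(s,p,A,m)$ has gap $\varepsilon=b^*-l^*=\tilde O(n^{-\alpha/h-\Phi(s,p)})$. The trivial choice of $e_k$ gives $\tilde O(n^{-\alpha/h})$.*

*Proof:* Let $d_0=1+\lfloor h^{-1}\log(W/C)\rfloor$. For large $W$ we have $1\le d_0\le D$, and $|\mathcal T^*_{j,\delta}|\le W$ for all $j<d_0$.

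Suppose $\boldsymbol\sigma$ is discarded at such a depth $j$. Counting $\boldsymbol\sigma$ itself, at least $W+1$ nodes have $l\ge l(\boldsymbol\sigma)$. One of them, $\boldsymbol\sigma'$, is not near-optimal, so

$$
l(\boldsymbol\sigma)\le v_\delta(\boldsymbol\sigma')<v^*_\delta-\frac{\gamma^j}{1-\gamma}.
$$

Hence $\beta_j<v^*_\delta$ for all $j<d_0$. By Lemma 6, the maximum in (5) for $d=d_0$ must then equal $l^*+R(d_0)$. Therefore

$$
\varepsilon\le R(d_0)\le\frac{W^{-\log W}}{1-\gamma}+D\sum_{k=d_0}^{D-1}e_k .
$$

Take $\xi=1/\max\{s,p/\alpha\}$ if $p<h$, and $\xi=0$ otherwise. Then $\xi\le1/s$ and $p\xi\le\alpha$. Since $\min\{1,y^{1/s}\}\le y^\xi$ for $y>0$, we have for $d_0\le k<D$

$$
e_k\le\big(L^sA(1+D)^m\big)^\xi\,W^{-\xi}e^{-(\alpha-p\xi)k}
\le\big(L^sA(1+D)^m\big)^\xi\,W^{-\xi}(W/C)^{-(\alpha-p\xi)/h}.
$$

The exponent of $1/W$ is $\alpha/h+\xi(1-p/h)=\alpha/h+\Phi(s,p)$. The trivial choice corresponds to $\xi=0$. The bounds on $W$ and $D$ following Lemma 4 finish the proof. ■

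Next we construct one source that fits every weight. For each $\ell\ge1$, generate a random sequence in blocks of length $\ell$ by Laplace's rule: after $j$ blocks, of which $j_z$ equal $z$, the next block is $z$ with probability $(j_z+1)/(j+M^\ell)$. Let $Q_\ell(w)$ be the probability that this sequence starts with $w$. The *universal source* is

$$
Q_{\mathrm u}=\sum_{\ell\ge1}2^{-\ell}Q_\ell .
$$

For $\ell\ge|w|$ we have $Q_\ell(w)=M^{-|w|}$. Each remaining term is a product of at most $|w|$ ratios obtained by counting blocks. So keys can be computed in time polynomial in $D$, which is polylogarithmic in $n$.

**Lemma 9** *For every weight $c$, every $s>0$ and every $\ell\ge1$, there is a fit of $c$ to $Q_{\mathrm u}$ with this $s$ and with $p=(\ell^{-1}\log Z_\ell(s))_+$.*

*Proof:* Put $N=M^\ell$. Split an admissible $w$ into complete blocks $z_1,\dots,z_j$ and a remainder shorter than $\ell$. Under $Q_\ell$, the complete blocks have probability

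$$
\binom{j+N-1}{N-1}^{-1}\frac{\prod_zj_z!}{j!}\ \ge\ (j+1)^{-(N-1)}\,\frac{\prod_zj_z!}{j!}.
$$

The remainder has conditional probability at least $1/(j+N)\ge1/(N(j+1))$.

The numbers $\pi(z)=c(z)^se^{-p\ell}$ sum to at most one over the admissible blocks. By the multinomial theorem, $\prod_zj_z!/j!\ge\prod_{i\le j}\pi(z_i)$. Hence

$$
Q_{\mathrm u}(w)\ge(2M)^{-\ell}(1+|w|)^{-N}e^{-p|w|}\prod_{i\le j}c(z_i)^s .
$$

Let $\bar c$ be the maximum of $1$ and the weights of all words shorter than $\ell$. Submultiplicativity gives $c(w)\le\bar c\prod_ic(z_i)$. So (4) holds with $A=\bar c^{\,s}(2M)^\ell$ and $m=N$. ■

When $c$ and $L$ are known, enumerate the pairs $(s,\ell)$ with $s$ rational. Evaluate (5) for the trivial choice and for the first $J_n$ of the resulting fits, where $J_n\to\infty$ as slowly as desired. From now on, $b^*$ is the smallest of these values. Computing it requires no further simulation.

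**Theorem 10** *Let (3) hold with $K>1$, and let the system forget with $(c,L)$. Run CPδ with the universal source and budget $n$. For every $a'<a(K,c)$:*

*(i) The sequence returned is admissible and $v^*_\delta-l(\boldsymbol\sigma^*)=O(n^{-a'})$. The run uses none of $c,L,C,K$.*

*(ii) The bound $b^*$, which uses $c,L$ but not $C,K$, satisfies $v^*_\delta\in[l^*,b^*]$ and $b^*-l^*=O(n^{-a'})$.*

*The constants depend on the system only through $M,\delta,\gamma,C,K,c,L$.*

*Proof:* Choose $s$ with $\alpha/h+\Phi(s,P(s)_+)>a'$. Since $\Phi$ is continuous, the strict inequality persists when $P(s)$ is replaced by $\ell^{-1}\log Z_\ell(s)$ for a large $\ell$. For this fixed $\ell$, it also persists when $s$ is replaced by a nearby rational. The corresponding fit from Lemma 9 is on the list for all large $n$. Lemma 6 and Proposition 8 give (ii), with the strict inequality absorbing the logarithms. Part (i) follows, because $\boldsymbol\sigma^*$ does not depend on the fit. ■

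To keep the guarantees of Theorem 3 as well, including the case $K=1$, one can give half of the budget to OPδ and intersect the two intervals. Those guarantees then hold with $n/2$ in place of $n$.

We now compute the pressure of a standard weight. Define a matrix $T_s$ on the pairs $(i,j)$, where $i$ is a mode and $1\le j\le\delta$. The entry from $(i,j)$ to $(i,\min\{j+1,\delta\})$ is $r_i^s$. The entry from $(i,\delta)$ to $(i',1)$ is $(\mu r_{i'})^s$ for $i'\ne i$. All other entries are zero.

**Lemma 11** *For a standard weight and every real $s$, $Z_\ell(s)=\Theta(e^{\ell P(s)})$, where $e^{P(s)}$ is the Perron root of $T_s$. The function $P$ is convex and analytic, $P(0)=\log\lambda$, and*

$$
P'(0)=\frac1M\sum_i\log r_i+\frac{\log\mu}{\bar\delta},\qquad\bar\delta=\delta+\frac1{\lambda-1}. \tag{7}
$$

*Proof:* An admissible word starting with mode $i$ corresponds to a unique path that starts with the loop at $(i,\delta)$. The product of the entries along this path is $(c(w)/\mu)^s$. The matrix is irreducible and has loops, so the Perron–Frobenius theorem gives the growth of $Z_\ell$ and the analyticity of $P$. Convexity is inherited from $\log Z_\ell$.

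Let $y_i>0$ be the entry at $(i,\delta)$ of the right Perron vector, and put $t_i=r_i^se^{-P(s)}$. Eliminating the other entries gives

$$
(1-t_i)y_i=\mu^s\sum_{i'\ne i}t_{i'}^\delta y_{i'} .
$$

In particular $t_i<1$. With $\Gamma_i=\mu^st_i^\delta/(1-t_i)$, this reads $t_i^\delta y_i/\sum_{i'}t_{i'}^\delta y_{i'}=\Gamma_i/(1+\Gamma_i)$. Therefore $\sum_i\Gamma_i/(1+\Gamma_i)=1$.

At $s=0$ all $\Gamma_i$ equal $1/(M-1)$, which gives $e^{P(0)}=\lambda$. Differentiating the identity at $s=0$ gives $\sum_i(\log\Gamma_i)'=0$. Since $(\log\Gamma_i)'=\log\mu+\bar\delta(\log r_i-P'(0))$ there, (7) follows. ■

**Case 1: Uniform forgetting** Let $c(w)=r^{|w|}$ with $0<r<1$. This covers Example 1 whenever the system is uniformly incrementally exponentially stable under the dwell time, since overshoot is absorbed in $L$. Here $P(s)=(1-s/s_0)\log\lambda$, with $s_0=\log\lambda/\log(1/r)$. For $s\le s_0$ we have $P(s)\ge(1-s/s_0)h$, so $\Phi\le1/s_0$. For $s\ge s_0$ we have $\Phi=1/s$. Hence

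$$
a(K,c)=\frac{\delta\log(1/\gamma)}{\log K}+\frac{\log(1/r)}{\log\lambda}. \tag{8}
$$

This exceeds the exponent of Theorem 3 for every $K>1$. □

**Case 2: Forgetting on average** Take a standard weight and the worst case $K=\lambda^\delta$, so that $h=P(0)$. By convexity, the gain is positive exactly when $P'(0)<0$, that is, when

$$
\mu\,(r_1\cdots r_M)^{\bar\delta/M}<1 .
$$

Some modes may therefore expand. For equal rates the condition is $\mu r^{\bar\delta}<1$, which is weaker than the usual dwell-time condition $\mu r^\delta<1$ because $\bar\delta>\delta$. In this regime there may be arbitrarily long words along which nothing is forgotten. They are rare, hence compressible, and CPδ can afford to remember them. □

Rescaling the rewards gives the result in terms of costs.

**Corollary 12** *Under the hypotheses of Theorem 10 for the corresponding reward, the optimal cost in PO lies in $[G(\frac1{1-\gamma}-b^*),\,G(\frac1{1-\gamma}-l^*)]$, and the worst-case cost in PW lies in $[Gl^*,Gb^*]$. Each interval contains the cost of every admissible continuation of the sequence returned, and has length $O(n^{-a'})$ for every $a'<a(K,c)$.*

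## 5 Optimality of the exponent

In this section $c$ is a standard weight and $a=a(K,c)$. Following the usual pattern for planning lower bounds, see e.g. [3], we hide a reward behind one of many words. These words must be numerous, have a large weight, and fit in a tree obeying (3). Define

$$
E(s)=P(s)-sP'(s),\qquad \Psi(E,\chi)=\frac{\alpha}{\min\{h,E\}}+\frac{\chi_-}{E}\quad(E>0).
$$

The function $\Psi$ is continuous and nonincreasing in both arguments. It will be the exponent forced by a family of words whose number grows at rate $E$ and whose weights grow at rate $\chi$.

**Lemma 13** $\inf\{\Psi(E(s),P'(s)):s\ge0,\ E(s)>0\}\le a$.

*Proof:* Consider the closed set of those $s\ge0$ at which at least one of the following holds:

- (A) $P'(s)\ge0$;
- (B) $P(s)\le0$;
- (C) $P(s)\le\alpha s$ and $E(s)\le h$.

If the set is empty, then $P$ is positive, decreasing and convex, so $P'(s)\to0$ as $s\to\infty$. For large $s$ we have $P(s)\le\alpha s$, and hence $E(s)>h$. So $\Psi\to\alpha/h\le a$.

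Otherwise let $s$ be its least element. If $s=0$, then (A) holds because $P(0)>0$. As $E(0)=\log\lambda\ge h$, we get $\Psi=\alpha/h$.

Let $s>0$, and omit the argument $s$. By continuity from the left, $P'\le0$, $P\ge0$, and either $P\ge\alpha s$ or $E\ge h$. Note that $-P'=(E-P)/s$, so $E\ge P$.

Suppose $E\ge h$. Then $\Psi=\alpha/h+(1-P/E)/s$. Under (A) the last term is zero. Under (B) it equals $1/s=\Phi(s,0)$. Under (C) we have $E=h$, and it equals $\Phi(s,P)$. In each case $\Psi\le a$.

Suppose $E<h$. Then $0<\alpha s\le P<h$, so $a\ge\alpha/h+\Phi(s,P)=\alpha/P$. Condition (B) fails, so either $P'=0$ or $P=\alpha s$. In both cases $\Psi=(\alpha-P')/E=\alpha/P$. ■

**Lemma 14** *For $s\ge0$ and $\eta>0$, there are $\ell$ and a set $B$ of words of length $\ell$, all of whose runs have length at least $\delta$, such that $|B|\ge e^{\ell(E(s)-\eta)}$ and $c(z)/\mu\ge e^{\ell(P'(s)-\eta)}$ for all $z\in B$.*

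*Proof:* Give each admissible word of length $k$ the probability $c(w)^s/Z_k(s)$, and fix $\eta'>0$. By Markov's inequality and Lemma 11, for $\theta>0$ and either sign,

$$
\Pr\big[\pm(\log c(w)-kP'(s))>k\eta'\big]=O\big(e^{k[P(s\pm\theta)-P(s)\mp\theta P'(s)-\theta\eta']}\big).
$$

The bracket is negative for small $\theta$. So for large $k$, the words with $|\log c(w)-kP'(s)|\le k\eta'$ carry at least half of the probability. There are therefore $\Omega(e^{k(E(s)-s\eta')})$ of them.

Extend each such word by $\delta$ copies of its first mode on the left and $\delta$ copies of its last mode on the right. This map is injective, makes every run at least $\delta$ long, and changes $c$ by a bounded factor. Take $\eta'$ small, then $k$ large, and $\ell=k+2\delta$. ■

Let $\mathcal P(C,K,c,L)$ be the class of systems with rewards in $[0,1]$ that satisfy (1) and (3). A planner may now know the class, use randomness, and query any state $x$. One query reveals $f_i(x)$ and $\rho(x,i)$ for all $i$.

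**Theorem 15** *Let $c$ be a standard weight, $L>0$, $1<K\le\lambda^\delta$ and $a'>a(K,c)$. There is a constant $C$ such that, for all large $n$ and every planner making at most $n$ queries:*

*(i) On some system in $\mathcal P(C,K,c,L)$, the admissible sequence $\hat{\boldsymbol\sigma}$ returned has $v^*_\delta-l(\hat{\boldsymbol\sigma})>n^{-a'}$ with probability at least $7/8$.*

*(ii) On some system in this class, the probability of returning an interval of length at most $n^{-a'}$ that contains $v^*_\delta$ is less than $2/3$.*

*Proof:* By Lemmas 13 and 14, choose $B$ and $\ell$ such that $E_B=\ell^{-1}\log|B|>0$ and $\chi=\min_{z\in B}\ell^{-1}\log(c(z)/\mu)$ satisfy $a_B:=\Psi(E_B,\chi)<a'$. Any concatenation of words from $B$ is admissible.

*Construction.* Let $q$ be the least integer with $|B|^q\ge8(n+1)$. Put $q_0=\lceil q(E_B/h-1)_+\rceil$ and $t=(q_0+q)\ell$. Fix $z_0\in B$. The allowed set for block $j$ is $B_j=B$ if $q_0<j\le q_0+q$, and $B_j=\{z_0\}$ otherwise. Then

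$$
\prod_{j\le J}|B_j|\le e^{h\ell J}\quad\text{for all }J\ge0. \tag{9}
$$

Indeed, this holds at $J=q_0$ and at $J=q_0+q$. The logarithms of both sides are affine in between, and the left side is constant before and after.

Let $\underline c=\min\{1,r_1,\dots,r_M\}^\ell$, $\zeta=\underline c\min\{1,L\}/2$ and $\omega=e^{-q\ell\chi_-}$. Take the states to be all finite words, with $x_0=\emptyset$ and $f_i(x)=xi$. The *base system* pays $\zeta$ at $x$ if $|x|=j\ell$ for some $j\ge1$ and the last block of $x$ is in $B_j$. It pays zero elsewhere. For $w\in B^q$, *system $w$* pays an additional $\zeta\omega$ at the states of length $t$ that end in $w$. All rewards lie in $[0,1]$.

*Condition (1).* Take two admissible states of equal length with a common suffix $u$. Their base rewards can differ only if $|u|<\ell$, and then $\zeta\le L\underline c/2\le Lc(u)/2$. Their additional rewards can differ only if $u$ is a proper suffix of $w$. In that case, write $u=u'z_1\cdots z_j$ with $1\le|u'|\le\ell$, $j\le q$ and $z_i\in B$. By (2),

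$$
c(u)\ge c(u')\prod_i\frac{c(z_i)}\mu\ge\underline c\,\omega ,
$$

so $\zeta\omega\le Lc(u)/2$. Adding the two bounds gives (1).

*Condition (3).* A sequence made of allowed blocks collects every base reward, and one such sequence also collects the additional reward. So the optimum of system $w$ exceeds that of the base system by $\Lambda=\zeta\omega\gamma^t$. Moreover, in each of these systems a node whose $j$th block is not allowed loses at least $\zeta\gamma^{j\ell}$.

Fix an integer $k_0$ with $\gamma^{k_0}/(1-\gamma)<\zeta$. In a near-optimal node at depth $d$, every block with $j\ell\le d-k_0$ is then allowed. By (9), condition (3) holds with $C=M^{k_0+\ell}$, which does not depend on $n$.

*Size of the hidden reward.* We have $t\le q\ell\max\{1,E_B/h\}+\ell$ and $|B|^q\le8(n+1)|B|$. Therefore

$$
\Lambda\ge\zeta\gamma^\ell|B|^{-qa_B}=\Omega(n^{-a_B}),
$$

and $\Lambda>n^{-a'}$ for large $n$.

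*Indistinguishability.* Run the planner on the base system. Call $w$ *exposed* if a queried state of length $t$ ends in $w$, or if the returned sequence has a prefix of length $t$ that ends in $w$. At most $n+1$ words are exposed. So some fixed $w$ is exposed with probability at most $1/8$.

Whenever this $w$ is not exposed, the run on system $w$ with the same random choices is identical, and its output misses the additional reward. This proves (i).

For (ii), suppose the planner succeeds on the base system with probability at least $2/3$. On system $w$, with probability at least $2/3-1/8>1/3$, it then returns an interval shorter than $\Lambda$ that contains the base optimum. Such an interval misses the optimum of system $w$. ■

Theorems 10 and 15 show that $a(K,c)$ is the minimax exponent for standard weights. They also show that not knowing the weight costs nothing in the exponent of the sequence designed. Taking $\mu=r_i=L=1$ gives $a=\alpha/h$, so the exponent of Theorem 3 is optimal when nothing is assumed about forgetting.

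The hard systems store their whole history, including the time. Theorem 15 therefore does not exclude faster rates for narrower classes, such as systems of a fixed low dimension.

## 6 Examples

### 6.1 A delayed reward

Let $\delta=1$, and let $t$ be the least integer with $M^t>n$. Step $t$ pays $\gamma/2$ if $\sigma_t=1$, step $t+1$ pays $1$ if $\sigma_t\ne1$, and all other rewards are zero.

OPδ expands no node deeper than $t$, so it never sees the second reward. A search that keeps only the best $W\le n$ nodes per depth retains only nodes with $\sigma_t=1$. Both lose at least $\gamma^{t+1}/2=\Omega(n^{-\alpha/\log M})$.

These systems forget with $c\equiv0$ and satisfy (3) with $C=1$, $K=M$. Hence $a=\infty$, and the loss of CPδ decays faster than any power of $n$, uniformly in $t$. The improvement thus needs the new merging rule, and cannot be obtained by a sharper analysis of OPδ.

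### 6.2 A cascade of tanks

The double tank of [4] is the case $N=2$ of

$$
\dot x_1=\sigma-\sqrt{x_1},\qquad \dot x_j=\sqrt{x_{j-1}}-\sqrt{x_j}\quad(2\le j\le N),\qquad\sigma\in\{1,2\}.
$$

We start in the invariant cube $[1,4]^N$ and sample exactly with period $T_s$. The difference $y$ of two solutions with the same input obeys $\dot y_j=\kappa_{j-1}y_{j-1}-\kappa_jy_j$. Here $\kappa_j=1/(\sqrt{x_j}+\sqrt{x_j'})\ge1/4$, and the first term is absent for $j=1$. For any $\eta\in(0,1)$, the norm $\sum_j\eta^j|y_j|$ therefore decays at rate at least $(1-\eta)/4$.

For a Lipschitz cost, Case 1 applies with $\log(1/r)$ arbitrarily close to $T_s/4$. Take $\gamma=0.98$, $T_s=0.1$ and $\delta=6$, so that $\lambda\approx1.285$. The worst-case exponent is $0.049$ with the bound $K=12$ of [4], and $0.081$ with $K=\lambda^6$. Formula (8) raises it to $0.180$ for every $N$. These figures are proved asymptotic guarantees, not simulation results.

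## 7 Conclusions and future work

For $K>1$, merging mode sequences by compressibility raises the convergence exponent of dwell-time constrained planning whenever the pressure of a valid weight drops below $(\log K)/\delta$. The search needs no knowledge of the weight. For standard weights on unrestricted state spaces, the exponent is optimal.

We have not proved optimality for general submultiplicative weights, such as norms of matrix products. The universal source also carries large logarithmic factors, so its practical value remains to be tested. Proposition 8 allows it to be replaced by a source tuned to the system.
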